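\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Optimal stopping near boundaries without martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Matom\"aki's theorem on the discounted optimal stopping of a linear diffusion near its boundaries, for an upper semicontinuous reward that is positive somewhere. Starting from the Laplace transform of a hitting time, the proof needs one application of the strong Markov property and monotone convergence. One clause of the original statement can fail when the extreme maximiser of the relevant ratio is a boundary point, and we determine exactly when it holds. The companion theorem on singular control is then proved with It\^o's formula, without its two boundedness assumptions.
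\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a regular linear diffusion on $\R_+=(0,\infty)$, killed if it reaches a boundary. Let $r>0$, and let $g:\R_+\to\R$ be upper semicontinuous and positive somewhere. Our subject is the stopping problem
\begin{align}\label{eq V}
V(x)=\sup_\tau\E_x\left\{e^{-r\tau}g(X_\tau)\right\},
\end{align}
together with its singular control counterpart
\begin{align}\label{eq W}
W_Z(x)=\sup_Z\E_x\left\{\int_0^\infty e^{-rs}g(X^Z_s)\circ dZ_s\right\},
\end{align}
in which $Z$ pushes the diffusion downwards.

Write $\psi$ for the increasing fundamental solution associated with $X$ and $r$. The main theorem of Matom\"aki \cite[Theorem 3.2]{Mat13} solves \eqref{eq V} below the greatest maximiser $z^*$ of $g/\psi$, and symmetrically near the upper boundary. Its companion \cite[Theorem 5.4]{Mat13} solves \eqref{eq W} below the greatest maximiser of $g/\psi'$.

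\subsection{Core of the study}

Our aim is a simpler proof of the stopping theorem. We compare an arbitrary stopping time $\tau$ with the hitting time $\tau_b$ of a level $b\geq x$. Conditioning at $\tau$ gives
\[
\E_x\left\{e^{-r\tau}\psi(X_\tau);\,\tau\leq\tau_b\right\}
=\psi(b)\,\E_x\left\{e^{-r\tau_b};\,\tau\leq\tau_b\right\}.
\]
The right-hand side is at most $\psi(x)$, and equals $\psi(x)$ if $\tau\leq\tau_b$. Letting $b\to\infty$ in the inequality bounds the value. The equality verifies all the proposed stopping rules at once. The remaining assertions are read off from these two facts.

No hypothesis is added to those of \cite{Mat13}, but one clause needs a correction. As printed, the theorem declares optimal the hitting time of any set of maximisers containing $z^*$. We prove this for $z^*<\infty$. For $z^*=\infty$ there may be no optimal stopping time at all, as \cite[Corollary 3.6]{Mat13} itself observes. In that case the rest of the theorem stands, and we determine which sets of maximisers give optimal rules. The existence of an optimal control in the companion theorem needs the same qualification.

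\subsection{Mathematical introduction}

\subsubsection*{Stopping problem}
The idea of maximising the ratio $g/\psi$ to verify optimality is taken from Beibel and Lerche \cite{BL97,BL00}, and theirs is the shortest earlier route to the theorem that we know. On that route one shows that $e^{-rt}\psi(X_t)$ is a local martingale, deduces that it is a supermartingale, and applies optional sampling. Hitting times of sets of maximisers call for a further step, such as optional sampling for a bounded martingale.

The proof in \cite{Mat13} starts from the Beibel--Lerche bound. It evaluates the hitting rules through the two-sided exit formula, which involves both fundamental solutions. It locates the stopping points by a theorem of Christensen and Irle \cite{CI11}, and it treats $z^*=\infty$ by a separate approximation. The value can also be obtained from the general theories in \cite{Sal85,DK03,LZ13}, which describe all excessive functions, or by the Doob transforms of \cite{CPT12}.

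The proof below uses no martingales, stochastic calculus, exit formula or general theory of optimal stopping. Its ingredients are classical. At deterministic times, the same conditioning is the usual way to obtain the local martingale above (cf.\ \cite{BL00}), and weighting paths by $e^{-r\tau_b}$ amounts to Doob's $\psi$-transform. The simplification comes from conditioning directly at $\tau$, after which the martingale has no work left to do. Since the Beibel--Lerche argument is already short, the gain over it lies in the number of steps and in the prerequisites.

\subsubsection*{Singular control problem}
Here the conditioning is replaced by It\^o's formula, and the deduction is otherwise the same. This is the standard verification argument, and we claim no novelty for the method. Stockbridge and Zhu \cite[Proposition 3.2]{SZ11} obtained the value from the maximum of $g/\psi'$ for continuous non-increasing yields. In \cite{Mat13} it is assumed that $\sigma\psi'$ is bounded near $0$, where $\sigma$ is the volatility, and that $X^Z$ is bounded above. Saarinen \cite{Saa26} works without these assumptions for $g\equiv1$ and locally Lipschitz coefficients. A similar localisation removes them in the generality of \cite{Mat13}.

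Section \ref{sec def} fixes the notation, and Section \ref{sec main} contains the proof of the stopping theorem. Two examples in Section \ref{sec ex} mark the limits of the statements. Section \ref{sec control} deals with singular control.

\section{Optimal stopping problem and definitions}\label{sec def}

The setting is that of \cite{Mat13}. The diffusion solves
\[
dX_t=\mu(X_t)dt+\sigma(X_t)dW_t,\qquad X_0=x\in\R_+,
\]
where $\mu$ and $\sigma>0$ are measurable and $(1+|\mu|)/\sigma^2$ is locally integrable. Each boundary is natural, entrance, exit or killing. Thus $X$ is a strong Markov process for a filtration $\{\mathcal F_t\}$ satisfying the usual conditions, and its paths are continuous before the lifetime $\zeta$. We put $X_t=\partial$ for $\zeta\leq t\leq\infty$, and all functions vanish at the cemetery $\partial$.

Suprema are taken over all strategies whose expected reward is defined. A strategy is \emph{optimal at $x$} if it attains the supremum. The stopping and continuation regions are the subsets $S=\{V=g\}$ and $C=\{V>g\}$ of $\R_+$.

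For $D\subset[0,\infty]$ let $\tau_D=\inf\{t\geq0\mid X_t\in D\}$, and write $\tau_b=\tau_{\{b\}}$. No measurability of $D$ is required: by continuity, $\tau_D$ is the entrance time of $\R_+\setminus J$, where $J$ is the largest interval containing $x$ and missing $D$ (empty if $x\in D$).

The increasing and decreasing fundamental solutions $\psi$ and $\varphi$ of $\frac12\sigma^2u''+\mu u'=ru$ are positive and continuous, and
\begin{align}\label{eq hit}
\E_x\left\{e^{-r\tau_b}\right\}=
\begin{cases}
\psi(x)/\psi(b),& x\leq b,\\
\varphi(x)/\varphi(b),& x\geq b.
\end{cases}
\end{align}
Indeed, \eqref{eq hit} is the classical definition of these functions, up to constant factors; see \cite[Section 4.6]{IM65} or \cite[II.10]{BS02}. The differential equations will not be used before Section \ref{sec control}.

Extend $\rho:=g/\psi$ to $[0,\infty]$ by taking upper limits at the endpoints. It is then upper semicontinuous on a compact set, so we may define
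\[
K=\max\rho\in(0,\infty],\qquad M=\{\rho=K\},\qquad z^*=\max M,
\]
and $M$ is closed. In the same way, $N\subset[0,\infty]$ is the set of maximisers of $g/\varphi$, and $y^*=\min N$.

\section{Optimal stopping near boundaries}\label{sec main}

\subsection{Main results}

We begin with the comparison announced in the introduction.

\begin{lemma}\label{lemma stop}
For every $x\in\R_+$ and every stopping time $\tau$,
\[
\E_x\left\{e^{-r\tau}\psi(X_\tau)\right\}\leq\psi(x).
\]
Equality holds if $\tau\leq\tau_b$ a.s.\ for some $b\in[x,\infty)$.
\end{lemma}

\begin{proof}
Let $b\in[x,\infty)$. On the event $\{\tau\leq\tau_b\}\in\mathcal F_\tau$, either $X_\tau\leq b$, or $X_\tau=\partial$ and $\tau_b=\infty$. So on this event the strong Markov property and \eqref{eq hit} give $\E_x\{e^{-r\tau_b}\mid\mathcal F_\tau\}=e^{-r\tau}\psi(X_\tau)/\psi(b)$. Hence
\[
\E_x\left\{e^{-r\tau}\psi(X_\tau);\,\tau\leq\tau_b\right\}
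=\psi(b)\,\E_x\left\{e^{-r\tau_b};\,\tau\leq\tau_b\right\}\leq\psi(x),
\]
with equality if $\tau\leq\tau_b$ a.s. As $b\uparrow\infty$, these events increase and cover $\{\tau<\zeta\}$, where the path is bounded on $[0,\tau]$. Monotone convergence finishes the proof.
\end{proof}

We can now prove Theorem 3.2 of \cite{Mat13}.

\begin{theorem}\label{thm stop}
In the setting of Section \ref{sec def} the following hold.
\begin{enumerate}[(A)]
\item If $x\in\R_+$ and $x\leq z^*$, then
\[
V(x)=\frac{g}{\psi}(z^*)\,\psi(x),
\]
and $\tau_D$ is optimal at $x$ for every $D\subset M$ that meets $[x,\infty)$. When $z^*<\infty$, this includes every $D\subset M$ containing $z^*$. Furthermore, $M\cap\R_+\subset S$ and $(0,z^*)\setminus M\subset C$.
\item If $x\in\R_+$ and $x\geq y^*$, then
\[
V(x)=\frac{g}{\varphi}(y^*)\,\varphi(x),
\]
and $\tau_D$ is optimal at $x$ for every $D\subset N$ that meets $(0,x]$. When $y^*>0$, this includes every $D\subset N$ containing $y^*$. Furthermore, $N\cap\R_+\subset S$ and $(y^*,\infty)\setminus N\subset C$.
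\item Let $\varepsilon,H\in\R_+$. If $z^*=0$, the first exit time from $(0,\varepsilon)$ fails to be optimal at some $x<\varepsilon$. If $y^*=\infty$, the first exit time from $(H,\infty)$ fails to be optimal at some $x>H$.
\end{enumerate}
\end{theorem}

\begin{proof}
\noindent\textbf{(A)} By \eqref{eq hit}, the rule $\tau_b$ with $b\geq x$ earns $\rho(b)\psi(x)$. Together with $g\leq K\psi$ and Lemma \ref{lemma stop}, this gives
\[
\sup_{x\leq b<\infty}\rho(b)\ \leq\ \frac{V(x)}{\psi(x)}\ \leq\ K.
\]
For $x\leq z^*$ the left-hand side equals $K$, whether or not $z^*$ is finite. Thus $V(x)=K\psi(x)$, and this equals $g(x)$ exactly when $x\in M$.

If $b\in D\cap[x,\infty)$, then $\tau_D\leq\tau_b$. Since $M$ is closed, $X_{\tau_D}\in M\cup\{\partial\}$, so $g(X_{\tau_D})=K\psi(X_{\tau_D})$. By the equality in Lemma \ref{lemma stop}, $\tau_D$ earns $K\psi(x)$.

\noindent\textbf{(B)} Apply (A) to the diffusion $1/X$ and the reward $g(1/\cdot)$. By \eqref{eq hit}, the increasing fundamental solution of $1/X$ is $\varphi(1/\cdot)$.

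\noindent\textbf{(C)} Let $z^*=0$. From $x<\varepsilon$ the exit time is $\tau_\varepsilon\wedge\zeta$, which earns $\rho(\varepsilon)\psi(x)$. If it were optimal at every such $x$, comparison with immediate stopping would give $\rho\leq\rho(\varepsilon)$ on $(0,\varepsilon)$. Then $K=\rho(0)\leq\rho(\varepsilon)$, so $\varepsilon\in M=\{0\}$, which is absurd. The second claim follows by passing to $1/X$.
\end{proof}

It remains to account for the sets $D\subset M$ that contain $z^*=\infty$ but miss $[x,\infty)$, since the wording in \cite{Mat13} admits them. If $D\cap\R_+=\emptyset$, then $\tau_D=\infty$ earns $0<V(x)$. Otherwise $K<\infty$, and we put $d=\sup(D\cap\R_+)\leq x$. If $d<x$, then $\tau_D$ earns at most $K\psi(d)<V(x)$. If $d=x$, then $x\in M$, and $\tau_D=0$ a.s.\ because a regular diffusion enters $(0,x)$ immediately; so $\tau_D$ is optimal.

Consequently, for $x\leq z^*$ and $D\subset M$, the rule $\tau_D$ is optimal at $x$ if and only if $\sup(D\cap\R_+)\geq x$. The case $y^*=0$ is symmetric. This covers every true instance of the original statement.

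\subsection{Minor results}

For finite $z^*$ the same lemma identifies all optimal stopping times, whether or not they are hitting times.

\begin{corollary}
Let $0<x\leq z^*<\infty$. A stopping time $\tau$ is optimal at $x$ if and only if, almost surely, $\tau\leq\tau_{z^*}$ and $X_\tau\in M\cup\{\partial\}$.
\end{corollary}

\begin{proof}
Sufficiency is proved as for $\tau_D$ above. Conversely, if $\tau$ is optimal, both inequalities in
\[
\E_x\left\{e^{-r\tau}g(X_\tau)\right\}\leq K\,\E_x\left\{e^{-r\tau}\psi(X_\tau)\right\}\leq K\psi(x)
\]
are equalities. The first forces $X_\tau\in M\cup\{\partial\}$, whence $\psi(X_\tau)\leq\psi(z^*)$. Replacing $\tau$ by $\tau\wedge\tau_{z^*}$ therefore strictly increases $e^{-r\tau}\psi(X_\tau)$ on $\{\tau>\tau_{z^*}\}$ and changes nothing elsewhere. Its mean already equals $\psi(x)$, so that event is null by Lemma \ref{lemma stop}.
\end{proof}

\section{Examples}\label{sec ex}

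Take $X_t=xe^{W_t}$ and $r=\frac12$, so that $\psi(x)=x$ and $\varphi(x)=1/x$.

\begin{example}\label{ex infinity}
The qualification at $z^*=\infty$ cannot be avoided. For $g(x)=x^2/(1+x)$ we have $K=1$, $M=\{\infty\}$ and $V(x)=x$. The rule $\tau_M$ never stops and earns nothing. Since $g<\psi$ everywhere, Lemma \ref{lemma stop} shows that no stopping time is optimal.
\end{example}

\begin{example}
The condition $\tau\leq\tau_b$ for equality in Lemma \ref{lemma stop} cannot be replaced by $\tau<\infty$. For $0<a<x$ the time $\tau_a$ is a.s.\ finite, yet $\E_x\{e^{-r\tau_a}\psi(X_{\tau_a})\}=a^2/x<\psi(x)$. The proof in \cite{Mat13} writes an equality at the corresponding step, although it needs only the inequality.
\end{example}

\section{Singular control problem}\label{sec control}

\subsection{Definitions}

A control is a non-decreasing, right-continuous, adapted process $Z$ with $Z_{0-}=0$, together with a weak solution of
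\[
dX^Z_t=\mu(X^Z_t)dt+\sigma(X^Z_t)dW_t-dZ_t,\qquad X^Z_{0-}=x.
\]
The equation holds, and rewards are collected, on $\bigcup_n[0,\zeta_n]$, where $\zeta_n$ is the first exit time of $X^Z$ from $(1/n,n)$. The lifetime is now $\zeta=\lim_n\zeta_n$. A jump out of $\R_+$ counts as a jump to $0$. With $Z^C$ the continuous part of $Z$, put
\[
I_t(f)=\int_0^te^{-rs}f(X^Z_s)\,dZ^C_s+\sum_{0\leq s\leq t}e^{-rs}\int_{X^Z_s}^{X^Z_{s-}}f(u)\,du .
\]
The integral in \eqref{eq W} is, by definition, $I_\infty(g)$.

If $D$ meets $[x,\infty)$, let $Z^D$ be the control that is idle until $\tau_D$ and afterwards reflects the process downwards at the level $X_{\tau_D}$. It is continuous and grows only when $X^Z$ is at that level. We write $Z^b=Z^{\{b\}}$. All the controls listed in \cite[Lemma 5.2]{Mat13} have this form.

We use the following standard facts (see \cite[II.10]{BS02} and \cite[Section 2]{LZ13}). The derivative $\psi'$ is positive and locally absolutely continuous, and $\frac12\sigma^2\psi''+\mu\psi'=r\psi$ for a suitable version of $\psi''$. If $X$ can reach $0$, then $\psi(0):=\psi(0+)$ vanishes. We also use that It\^o's formula for semimartingales remains valid for $C^1$ functions with locally absolutely continuous derivative \cite[Section IV.7]{Pro05}.

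Finally, let $\eta=g/\psi'$, and define $K'$, $M'$ and $z'^*$ from $\eta$ as $K$, $M$ and $z^*$ were defined from $\rho$.

\subsection{Main results}

The next lemma takes the place of Lemma \ref{lemma stop}.

\begin{lemma}\label{lemma control}
Every control satisfies $\E_x\{I_\infty(\psi')\}\leq\psi(x)$. Equality holds for the controls $Z^D$.
\end{lemma}

\begin{proof}
Let $T_n=n\wedge\zeta_n\wedge\inf\{t\mid\int_0^t\sigma^2(X^Z_s)ds\geq n\}$. For $t<T_n$, It\^o's formula and the equation for $\psi$ give
\[
e^{-rt}\psi(X^Z_t)+I_t(\psi')=\psi(x)+\int_0^te^{-rs}(\sigma\psi')(X^Z_s)\,dW_s .
\]
A jump changes the two terms on the left by opposite amounts, so the identity also holds at $t=T_n$. Up to $T_n$ the stochastic integral has bounded quadratic variation. Hence
\[
\E_x\left\{e^{-rT_n}\psi(X^Z_{T_n})\right\}+\E_x\left\{I_{T_n}(\psi')\right\}=\psi(x).
\]
The first term is non-negative and $I_{T_n}(\psi')\uparrow I_\infty(\psi')$, which proves the inequality.

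Under $Z^D$ we have $X^Z\leq b$ for any $b\in D\cap[x,\infty)$. By bounded convergence it suffices to show that $e^{-rT_n}\psi(X^Z_{T_n})\to0$ a.s. This is clear on $\{\zeta=\infty\}$, as $T_n\uparrow\zeta$. On $\{\zeta<\infty\}$ we have $X^Z_{T_n}\to0$. The process is uncontrolled near $0$, so this event is null unless $X$ can reach $0$, and in that case $\psi(0)=0$.
\end{proof}

This yields Theorem 5.4 of \cite{Mat13}, with no boundedness condition on $\sigma\psi'$ or on $X^Z$.

\begin{theorem}\label{thm control}
Under the assumptions of Section \ref{sec def} the following hold.
\begin{enumerate}[(A)]
\item If $x\in\R_+$ and $x\leq z'^*$, then
\[
W_Z(x)=\frac{g}{\psi'}(z'^*)\,\psi(x),
\]
and $Z^D$ is optimal at $x$ for every $D\subset M'$ that meets $[x,\infty)$. When $z'^*<\infty$, this includes every $D\subset M'$ containing $z'^*$.
\item If $z'^*=0$ and $\varepsilon\in\R_+$, then $Z^\varepsilon$ fails to be optimal at some $x<\varepsilon$.
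\end{enumerate}
\end{theorem}

\begin{proof}
\noindent\textbf{(A)} Under $Z^b$ with $b\geq x$ we have $I_\infty(g)=\eta(b)I_\infty(\psi')$, so this control earns $\eta(b)\psi(x)$ by Lemma \ref{lemma control}. Since $g\leq K'\psi'$, the same lemma gives
\[
\sup_{x\leq b<\infty}\eta(b)\ \leq\ \frac{W_Z(x)}{\psi(x)}\ \leq\ K',
\]
and the two ends agree for $x\leq z'^*$. For $D\subset M'$, the control $Z^D$ acts only on the closed set $M'$, where $g=K'\psi'$. It therefore earns $K'\psi(x)$.

\noindent\textbf{(B)} If $Z^\varepsilon$ were optimal at every $x<\varepsilon$, comparison with $Z^x$ would give $\eta\leq\eta(\varepsilon)$ on $(0,\varepsilon)$. Then $K'=\eta(0)\leq\eta(\varepsilon)$, so $\varepsilon\in M'=\{0\}$, which is absurd.
\end{proof}

The controls $Z^D$ keep the process bounded above. The theorem thus remains true if the supremum is restricted to such controls, as it is in \cite{Mat13}. When $z'^*=\infty$ an optimal control need not exist: take the diffusion of Section \ref{sec ex} with $g(x)=x/(1+x)$, and argue as in Example \ref{ex infinity}, using Lemma \ref{lemma control}.

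\end{document}
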